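# Phase Transitions of Cross-validation in Sparse Multivariate Regression with Correlated High-dimensional Responses

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much correlation among high-dimensional responses the cross-validated LASSO can tolerate when the subjects are independent. For $p$ responses with pairwise correlations at most $\rho$, there are two transitions. The first is at $\rho\asymp 1/\log p$. Above it, $K$-fold cross-validation can select $p^{1-o(1)}$ null responses with probability tending to one, even though every correlation vanishes. Below it, we find the exact exponential rate of the worst-case failure probability. The second transition concerns the mean squared error and occurs much earlier, at $\rho=\{c/\log(p/s)\}^2$, where $s$ is the sparsity. Here $(K-1)c/K$ is the positive root of $x\tanh x=1$ for the LASSO, and of $x\tanh x=2$ under adaptive ridge weights. We obtain the sharp constant of the worst-case risk below this point and its exact exponent above it. The square-root LASSO has neither transition.

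**Keywords.** Cross-validation; High-dimensional responses; Phase transition; Weighted LASSO; Within-subject correlation.

## 1 Introduction

A DNA methylation study regresses many markers on an exposure and a few other covariates. Subjects are independent, but markers from the same subject are correlated. For this setting Zhang et al. (2017) proposed a weighted square-root LASSO, building on Belloni et al. (2011). Their case against cross-validation was that it is slow and may use the data inefficiently.

We ask whether there is a more basic objection: *can within-subject correlation make cross-validation choose the wrong penalty, and how much correlation does it take?* At first sight it cannot. Whole subjects are held out, so the criterion is unbiased for the prediction error of the training fit. When responses are fitted separately with a common penalty, that prediction error does not even depend on the correlations.

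Existing theory does not settle the question. For a scalar response, Homrighausen and McDonald (2017) proved risk consistency of the cross-validated LASSO. Chetverikov et al. (2021) bounded its error and model size within logarithmic factors of the optimum. Leng et al. (2006) and Lyu et al. (2024) showed that tuning for prediction can miss the exact model. Opsomer et al. (2001) reviewed failures caused by dependence *between* training and validation data, which is absent here.

The closest work is on thresholding. Donoho and Johnstone (1995) tuned thresholds by unbiased risk estimation, and Johnstone and Silverman (1997) and Johnstone (1999) extended this to short- and long-range dependent noise. Gao and Stoev (2020) and Kotekal and Gao (2023) studied the limits of sparse recovery and estimation under correlation. To our knowledge, the correlation at which cross-validation breaks down has not been determined, even in order of magnitude.

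We determine it in probability and, with its exact constant, in risk. The positive results hold over classes of correlation matrices with no stationarity, mixing or factor structure. We use Hermite expansions of sums of correlated normals, as in Taqqu (1977) and Azriel and Schwartzman (2015); see also Efron (2007) on correlated tail counts. We combine them with Borell's isoperimetric approach to large deviations of Gaussian chaos (see Ledoux 1990).

Section 2 defines the procedure, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Model and Estimation

We observe
$$Y_i=BX_i+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $Y_i\in\mathbb R^p$, the $X_i\in\mathbb R^q$ are nonrandom, and $q$ is fixed. The errors are independent $N(0,\Sigma)$, and $\Sigma$ has unit diagonal. The first covariate is the exposure. Its column $\beta$ of $B$ has support $\mathcal S$, with $|\mathcal S|\le s$. The other columns are arbitrary and unpenalized. For vectors, $|\cdot|$ is the Euclidean norm.

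Fix $K\ge2$ and put $\gamma=(K-1)/K$. We assume that the folds $I_1,\dots,I_K$ are *balanced*: they have equal size and the same nonsingular matrix $\sum_{i\in I_k}X_iX_i'$. Exact stratification on discrete covariates gives such folds. After replacing the exposure by its standardized residual on the other covariates, it is orthogonal to them in each fold, and $\sum_{i\in I_k}X_{i1}^2=n/K$.

For a union $I$ of folds, let
$$\hat B^I(\lambda)=\arg\min_B\Big\{\frac1{2|I|}\sum_{i\in I}|Y_i-BX_i|^2+\lambda\sum_{j=1}^p|\tilde\beta^I_j|^{1-b}|\beta_j|\Big\}.\tag{2.2}$$
Here $\tilde\beta^I$ minimizes the same loss with a fixed ridge penalty on $\beta$, and $b\in\{1,2\}$. The choice $b=1$ is the LASSO. The choice $b=2$ gives the adaptive weights of Zou (2006), in the ridge form used by Zhang et al. (2017). Cross-validation proceeds as usual.

*Step 1.* For each $k$ and $\lambda\ge0$, compute (2.2) without fold $k$.

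*Step 2.* Let $\hat\lambda$ be the smallest minimizer of the total squared prediction error on the held-out folds.

*Step 3.* Refit on all subjects at $\hat\lambda$, and call the first column $\hat\beta$.

The procedure has an explicit form. The ridge estimator is a fixed multiple of least squares, and we absorb this multiple into $\lambda$. Put $\theta=\sqrt{\gamma n}\,\beta$, $u=\sqrt{\gamma n}\,\lambda^{1/b}$ and
$$\xi_{jk}=\sqrt{K/n}\sum_{i\in I_k}X_{i1}\epsilon_{ij},\qquad a_k=\frac{\mathbf 1-e_k}{\sqrt{K-1}},\qquad z_j=\frac1K\sum_ka_k'\xi_j,$$
where $e_k$ is the $k$th coordinate vector. The $\xi_j\in\mathbb R^K$ are standard normal with $E\xi_j\xi_l'=\Sigma_{jl}\mathrm I$, and $z_j\sim N(0,\gamma)$. The least squares estimates of $\theta_j$ from fold $k$, from its complement, and from all subjects have errors $\sqrt{K-1}\,\xi_{jk}$, $a_k'\xi_j$ and $z_j$, respectively.

Let $\eta_u(y)=y(1-u^b/|y|^b)_+$ and $\Delta_{jk}(u)=\eta_u(\theta_j+a_k'\xi_j)-\theta_j$. Expanding the squares shows that Step 2 finds the smallest minimizer $\hat u$ of
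$$\mathrm{CV}(u)=\frac1K\sum_{j,k}\big\{\Delta_{jk}(u)^2-2\sqrt{K-1}\,\xi_{jk}\Delta_{jk}(u)\big\},\tag{2.3}$$
and that $\sqrt{\gamma n}\,\hat\beta_j=\eta_{\hat u}(\theta_j+z_j)$. A null response contributes $h_u(\xi_j)$ to (2.3), where
$$h_u(x)=\frac1K\sum_k\big\{\eta_u(a_k'x)^2-2\sqrt{K-1}\,x_k\eta_u(a_k'x)\big\}.$$

## 3 Theoretical results

Let $\mathcal C(\rho,D)$ contain the correlation matrices in which each row has at most $D$ entries, including the diagonal, that exceed $\rho$ in absolute value. A similar counting condition appears in Gao and Stoev (2020). Throughout, $n$ is arbitrary and
$$p\to\infty,\qquad 1\le D=p^{o(1)},\qquad 1\le s=p^{\vartheta+o(1)},\qquad 0\le\vartheta<1.$$
Unmarked suprema are over $\Sigma\in\mathcal C(\rho,D)$ and $|\mathcal S|\le s$. Write $F=\#\{j\notin\mathcal S:\hat\beta_j\ne0\}$ for the number of false positives.

Let $c_b>0$ solve $c_b\tanh c_b=b$, so that $c_1\approx1.1997$ and $c_2\approx2.0653$. Define
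$$c=c_b/\gamma,\qquad R=c_b/\sqrt\gamma,\qquad t_\tau=\sqrt{2\gamma\tau\log p}.$$

The first lemma describes how a small shift of the noise changes the criterion. For $\xi\sim N(0,\mathrm I_K)$, put $\nu(u)=Eh_u(\xi)=E\eta_u(a_1'\xi)^2$ and $\psi_u(\mu)=Eh_u(\xi+\mu)/\nu(u)$. Let
$$\Psi(x)=\frac1K\sum_k\big\{\cosh(a_k'x)-b^{-1}\sqrt{K-1}\,x_k\sinh(a_k'x)\big\}.$$

**Lemma 1.**

(a) *$\nu(u)\asymp(1+u)^{-3}e^{-u^2/2}$ on $[0,\infty)$, and the ratio of the two sides converges as $u\to\infty$.*

(b) *$\psi_u(\mu)=\sum_\alpha\omega_\alpha(u)\mu^\alpha$ is entire, with $\omega_0=1$. For $t\ge\max(u,1)$ and multi-indices of degree $|\alpha|=d\ge1$,*
$$|\omega_\alpha(u)|\le\{C(t/d+1/\sqrt d)\}^d,\qquad C=C(K).$$

(c) *$\psi_u(x/u)\to\Psi(x)$ locally uniformly as $u\to\infty$.*

(d) *$\Psi(x)>0$ for $|x|<R$, whereas $\Psi(y\mathbf 1/\sqrt K)<0$ for $y>R$.*

(e) *If $R_2<R$, then $\liminf_{t\to\infty}\inf\{\psi_u(\mu):0\le u\le t,\ |\mu|\le R_2/t\}>0$.*

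The next lemma is the main step. It bounds the probability of a small penalty over the whole class.

**Lemma 2.** *Suppose that, for some constant $A$,*
$$(\log p)^{-A}\le\rho=o(1/\log p).\tag{3.1}$$
*Then for fixed $0<\tau<(1-\vartheta)/\gamma$,*
$$\sup P(\hat u\le t_\tau)\le\exp\Big\{-\frac{(1-o(1))c^2}{4\tau\rho\log p}\Big\}.$$

For the converse, fix $0<\tau_0<\tau<1$ and put $t=t_{\tau_0}$. Divide the responses into $M$ independent blocks of sizes $\pi_ip+O(1)$, with $M$ and $\pi_i>0$ fixed. Give block $i$ constant correlation $\rho_i>0$, where $t^2\rho_i\to\sigma_i^2<\infty$. For $j$ in block $i$ we may write
$$\xi_j=W_i/t+\sqrt{1-\rho_i}\,\zeta_j,\tag{3.2}$$
with independent $W_i\sim N(0,t^2\rho_i\mathrm I_K)$ and $\zeta_j\sim N(0,\mathrm I_K)$.

**Lemma 3.** *Let $\beta=0$ in model (3.2), and fix $y\in(0,1]$. Let $\mathcal B$ be a compact set of values of $W=(W_1,\dots,W_M)$ on which*
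$$\sum_i\pi_ie^{-y^2\sigma_i^2/2}\Psi(yW_i)<0.\tag{3.3}$$
*Then $P(F\ge p^{1-\tau},\ n|\hat\beta|^2\ge p^{1-\tau}\mid W)\to1$ uniformly on $\mathcal B$.*

We can now state the two transitions.

**Theorem 1.** *Fix $0<\tau<1-\vartheta$, and let $\Pi_p=\sup P(F\ge p^{1-\tau})$.*

(i) *Under (3.1),*
$$\Pi_p=\exp\Big\{-\frac{(1+o(1))c^2}{4\tau\rho\log p}\Big\}.$$

(ii) *If $\liminf\rho\log p>0$, then $\liminf\Pi_p>0$.*

(iii) *If $\rho\log p\to\infty$, then $\Pi_p\to1$.*

*The lower bounds already hold with $\beta=0$ and $D=1$.*

**Theorem 2.** *Let $\rho=\kappa/\log^2p$ with $\kappa>0$ fixed, and put $\kappa^*=c^2/(1-\vartheta)^2$. Then*
$$\sup\, nE|\hat\beta-\beta|^2=\begin{cases}(1+o(1))\dfrac{2K}{K-1}\,s\log(p/s),&\kappa<\kappa^*,\\[2mm] p^{\,1-c/\sqrt\kappa+o(1)},&\kappa>\kappa^*.\end{cases}$$

In the second case the exponent exceeds $\vartheta$, so the risk is inflated by a power of $p$. The tuning rule alone is responsible, as the following elementary version of the pivotal property of Belloni et al. (2011) shows.

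**Proposition 1.** *Let $\log p=o(n)$ and fix $\lambda_0>2$. Let $\check\beta$ be the first column of the minimizer of*
$$\Big\{\frac1{np}\sum_i|Y_i-BX_i|^2\Big\}^{1/2}+\frac1p\sqrt{\frac{\lambda_0\log p}{n}}\sum_j|\beta_j|.$$
*Uniformly over all correlation matrices and $|\mathcal S|\le s$, its expected number of false positives tends to zero, and $nE|\check\beta-\beta|^2\le(\lambda_0+o(1))s\log p$.*

**Remark 1.** Suppose a shared factor happens to shift the null estimates by the same $\mu$ in every fold. The shift replicates across folds, so cross-validation treats it as signal. By Lemma 1, the null criterion is asymptotically proportional to $b\cosh(u\mu)-u\mu\sinh(u\mu)$. This is negative once $|\mu|>c_b/u$, far below the threshold $u$.

**Remark 2.** The scale $1/\log p$ is that of Berman's (1964) condition for Gaussian extremes. Theorem 2 shows that correlations of smaller order can still ruin the risk. Ridge weights multiply the critical correlation by $(c_2/c_1)^2\approx2.96$. Increasing the number of folds lowers it.

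**Remark 3.** Below the transition, the risk is $K/(K-1)$ times the minimax risk for independent errors (Donoho et al. 1992).

## 4 Examples

The first two cases are the error models simulated by Zhang et al. (2017).

*Case (a). AR(1) errors.* For every $\kappa>0$, the matrix $\Sigma_{jl}=0.8^{|j-l|}$ lies in $\mathcal C(\kappa/\log^2p,D)$ with $D=O(\log\log p)$. Cross-validation therefore has risk $O\{s\log(p/s)/n\}$.

*Case (b). Fractional Gaussian noise.* With Hurst index $0.9$, we have $\Sigma_{jl}=O(|j-l|^{-0.2})$. The same conclusion holds with $D=O(\log^{10}p)$, despite the long memory.

*Case (c). A weak common factor.* Let every correlation equal $(\log p)^{-3/2}$. The failure probability in Theorem 1 tends to zero. Yet (A.8) below gives $nE|\hat\beta|^2\ge p^{1-o(1)}$ at $\beta=0$, the same exponent as unpenalized least squares.

For $p=450{,}000$, $s=100$ and $K=10$, the formula $\{c/\log(p/s)\}^2$ gives $0.025$ for the LASSO and $0.074$ with ridge weights. These values only indicate the scale, since the results are asymptotic.

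## 5 Concluding remarks

Independence of subjects does not protect cross-validation from correlation among responses. We located its breakdown in probability and in risk, which gives a statistical reason for preferring pivotal tuning.

Several questions remain. First, our proofs assume Gaussian errors with equal variances, one penalized covariate, and a fixed number of balanced folds. Second, we have not treated $\kappa=\kappa^*$, or found the limit of $\Pi_p$ when $\rho\log p$ has a finite positive limit. Third, our fitting and validation losses are not weighted by a precision matrix. Such weighting may help, provided the estimate retains the many small correlations that cause the failure.

## Appendix

Constants $C$ depend only on $K$ and the fixed parameters of the statement. All $o(1)$ terms are uniform in $\Sigma$ and $\beta$. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm, taken under the standard normal law for functions on $\mathbb R^K$.

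The Hermite polynomials satisfy $\|H_\alpha\|_2^2=\alpha!$ and
$$H_\alpha(x+\mu)=\sum_{\iota\le\alpha}\binom\alpha\iota H_\iota(x)\mu^{\alpha-\iota},\qquad EH_\iota(\xi_j)H_\iota(\xi_l)=\iota!\,\Sigma_{jl}^{|\iota|}.\tag{A.1}$$
Their generating function gives $h_u/\nu(u)=\sum_\alpha\omega_\alpha(u)H_\alpha$ in $L^2$. The operator $T_\delta g(x)=Eg(\sqrt\delta x+\sqrt{1-\delta}\,\xi)$ multiplies $H_\alpha$ by $\delta^{|\alpha|/2}$.

The map $\eta_u(y)$ is $b$-Lipschitz in each argument. It satisfies $|\eta_u(y)-y|\le u$ and $(|y|-u)_+\le|\eta_u(y)|\le b(|y|-u)_+$. Put $f_u(x)=(1+|x|^2)1\{\max_k|a_k'x|>u\}$. Then
$$|h_{\tilde u}|\le Cf_u,\qquad|h_{\tilde u}-h_u|\le C(\tilde u-u)f_u\qquad(\tilde u\ge u).\tag{A.2}$$
For a unit vector $a$, we have $P(|a'\xi|>u)\le e^{-u^2/2}$, and the conditional overshoot is stochastically smaller than a half-normal variable. Hence, for $\ell\ge1$,
$$\big\|(1+|\xi|^2)1\{|a'\xi|>u\}\big\|_\ell+\|f_u\|_\ell\le C(\ell+u^2)e^{-u^2/(2\ell)}.\tag{A.3}$$

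We use three published inequalities.

**Lemma 4.**

(a) (Nelson 1973). *For $0\le\delta\le1$, $\|T_\delta g\|_2\le\|g\|_{1+\delta}$. For $\ell\ge1$, $\|H_\alpha\|_\ell\le\ell^{|\alpha|/2}\sqrt{\alpha!}$.*

(b) (Borell 1975). *If $G$ is standard normal and $P(G\in\mathcal A)\ge1/2$, then $P\{\mathrm{dist}(G,\mathcal A)>r\}\le e^{-r^2/2}$.*

(c) (Chen et al. 2015, Theorem 1(i)). *If standard normal vectors $G_1,\dots,G_m$ are jointly normal with joint covariance at most $2\mathrm I$, then $E\prod_j|g_j(G_j)|\le\prod_j\|g_j\|_2$.*

**Lemma 5.** *Let $\Sigma\in\mathcal C(\rho,D)$, and let $m$ be even with $\delta=m\rho=O(1/\log p)$. Suppose $\|g\|_\ell\le M_g\varpi^{1/\ell}$ for $1\le\ell\le2m$, where $1/p\le\varpi\le1$. Then, for large $p$ and every index set $J$,*
$$\Big\|\sum_{j\in J}g(\xi_j)\Big\|_m\le|J|\,\|T_\delta g\|_2+CDmM_g\sqrt{p\varpi},\qquad\|T_\delta g\|_2\le CM_g\varpi.$$

**Proof of Lemma 5.** For integers $1\le\ell\le m$, Lemma 4(a) gives
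$$\|T_\delta(g^\ell)\|_2\le M_g^\ell\varpi^{1/(1+\delta)}\le CM_g^\ell\varpi.$$
This includes the second claim. The graph of correlations exceeding $\rho$ in absolute value has degree at most $D-1$, so it can be colored with $D$ colors. By Minkowski's inequality it suffices to treat $D=1$.

For $|J_0|\le m$, write $\Sigma_{J_0J_0}=(1-\delta)\mathrm I+\delta\Gamma$. Gershgorin's theorem gives $0\preceq\Gamma\preceq2\mathrm I$. Split the $\xi_j$ accordingly and integrate out their independent components. Lemma 4(c) then yields
$$\Big|E\prod_{j\in J_0}g(\xi_j)^{\ell_j}\Big|\le\prod_{j\in J_0}\|T_\delta(g^{\ell_j})\|_2.$$
Expand the $m$th moment according to the partition of its factors into groups with equal indices. At most $\binom mi m^{m-i}$ partitions have exactly $i$ singletons, and each has at most $(m-i)/2$ other groups. The moment is therefore at most
$$\sum_i\binom mi\big(|J|\,\|T_\delta g\|_2\big)^i\big(CmM_g\sqrt{p\varpi}\big)^{m-i}.$$
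The binomial theorem finishes the proof. Q.E.D.

**Proof of Lemma 1.** Let $\varphi$ be the standard normal density, and put $A_i(u,w)=E\eta_u(a_1'\xi+w)^i$ for $i=1,2$. Since $a_k\perp e_k$,
$$\nu(u)\psi_u(\mu)=\frac1K\sum_k\big\{A_2(u,a_k'\mu)-2\sqrt{K-1}\,\mu_kA_1(u,a_k'\mu)\big\}.\tag{A.4}$$
Moreover,
$$A_i(u,w)=\varphi(u)e^{-w^2/2}\int_0^\infty\eta_u(u+y)^i\big\{e^{w(u+y)}+(-1)^ie^{-w(u+y)}\big\}e^{-uy-y^2/2}\,dy.$$
As $y\le\eta_u(u+y)\le by$, this gives the order of $\nu(u)=A_2(u,0)$. Replace $y$ by $y/u$ and use $u\eta_u(u+y/u)\to by$. By dominated convergence, locally uniformly in $w$,
$$\frac{u^3A_2(u,w/u)}{\varphi(u)}\to4b^2\cosh w,\qquad\frac{u^2A_1(u,w/u)}{\varphi(u)}\to2b\sinh w.$$
This proves (a) and (c).

The integral is entire in $w$. Since $|w|y\le|w|^2+y^2/4$,
$$|A_i(u,w)|\le C\varphi(u)(1+u)^{-i-1}e^{u|w|+3|w|^2/2}.$$
By (A.4), $|\psi_u(\mu)|\le C\exp(Ct|\mu|+C|\mu|^2)$ on $\mathbb C^K$. Cauchy's estimate on the polydisc of radius $\min(d/t,\sqrt d)$ proves (b).

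For (d), let $y_k=a_k'x$ and let $\bar y$ be their average. Then $|\bar y|\le\sqrt\gamma|x|$ and $\sqrt{K-1}\,x_k=K\bar y-(K-1)y_k$. Hence $b\Psi(x)=K^{-1}\sum_kg(y_k)$, where
$$g(y)=b\cosh y+\{(K-1)y-K\bar y\}\sinh y,$$
$$g''(y)=(b+2K-2)\cosh y+\{(K-1)y-K\bar y\}\sinh y.$$
Suppose $|x|<R$, so that $|\bar y|<c_b$. If $b=1$, then $g''(y)\ge(0.8K-1)\cosh y>0$. If $b=2$, then
$$g''(y)/K\ge2\cosh y+(|y|/2-2.1)|\sinh y|>0,$$
as one sees by treating $|y|\ge0.2$ and $|y|<0.2$ separately. Jensen's inequality gives
$$b\Psi(x)\ge b\cosh\bar y-\bar y\sinh\bar y>0.$$
If $x$ is a multiple of $\mathbf 1$, then $b\Psi(x)=b\cosh\bar y-\bar y\sinh\bar y$ with $|\bar y|=\sqrt\gamma|x|$. This is negative for $|x|>R$.

For (e), parts (c) and (d) give a uniform positive bound when $u\ge u_0$, for some fixed $u_0$. For $u\le u_0$, part (b) shows that $\psi_u(\mu)\to1$ uniformly as $\mu\to0$. Q.E.D.

**Proof of Lemma 2.** Fix $0<R_1<R_2<R$, and put
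$$t=t_\tau,\qquad r=\frac{R_1}{t\sqrt\rho},\qquad L=\lfloor\sqrt{\log p}\rfloor.$$
Let $m$ be the smallest even integer at least $r^2$. By (3.1), $m\to\infty$, $m$ is at most a power of $\log p$, and $\delta=m\rho\le C/t^2$. By Lemma 1(e), there is $\varepsilon>0$ such that $\psi_u(\mu)\ge4\varepsilon$ for $u\le t$ and $|\mu|\le R_2/t$.

Let $J=\mathcal S^c$, so $|J|\ge p/2$. Define
$$N(u)=\sum_{j\in J}h_u(\xi_j),\qquad P_u=\sum_{|\alpha|\le L}\omega_\alpha(u)H_\alpha,\qquad\psi_u^L(\mu)=\sum_{|\alpha|\le L}\omega_\alpha(u)\mu^\alpha.$$
There are at most $K^d$ multi-indices of degree $d$. For $1\le d\le L$, Lemma 1(b) simplifies to $|\omega_\alpha(u)|\le(Ct/d)^d$.

*Step 1: low degrees.* Write $\xi_j=G'v_j$, where $G$ is a $p\times K$ standard normal matrix and $v_j'v_l=\Sigma_{jl}$. For $1\le|\iota|\le d\le L$, define the tensor
$$U_{\iota,d}(G)=|J|^{-1}\sum_{j\in J}H_\iota(G'v_j)\,v_j^{\otimes(d-|\iota|)}.$$
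By (A.1), and because $\rho^L=p^{-o(1)}$,
$$E|U_{\iota,d}|^2=\iota!\,|J|^{-2}\sum_{j,l\in J}\Sigma_{jl}^d\le d!\,(\rho^d+D/|J|)\le2\,d!\,\rho^d.$$

Take any matrices $G_0,G_1$ with $\|G_1\|_F\le r$, and put $\mu_j=G_1'v_j$. For $|\alpha|=d$, the monomial $\mu_j^{\alpha-\iota}$ is the inner product of $v_j^{\otimes(d-|\iota|)}$ with a tensor product of columns of $G_1$. That product has norm at most $r^{d-1}$ when $\iota\ne0$. Thus (A.1) gives
$$\sup_{u\le t}\Big|\frac1{|J|}\sum_{j\in J}\{P_u(G_0'v_j+\mu_j)-\psi_u^L(\mu_j)\}\Big|\le V(G_0),\tag{A.5}$$
where
$$V=\sum_{d=1}^L(Ct/d)^dr^{d-1}\sum_{|\alpha|=d}\ \sum_{0\ne\iota\le\alpha}\binom\alpha\iota|U_{\iota,d}|.$$
Since $tr\sqrt\rho=R_1$, we have $EV\le r^{-1}\sum_{d\ge1}(C/\sqrt d)^d=o(1)$.

Apply Lemma 4(b) to the closed set $\{V\le2EV\}$. Outside an event of probability $e^{-r^2/2}$, we can write $G=G_0+G_1$ with $V(G_0)=o(1)$ and $\|G_1\|_F\le r$.

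Almost all the resulting shifts are small. Indeed, let $J_1=\{j\in J:|\mu_j|>R_2/t\}$. Then
$$|J_1|\frac{R_2^2}{t^2}\le\sum_{j\in J_1}|\mu_j|^2\le\|\Sigma_{J_1J_1}\|_{\rm op}\,r^2\le(D+\rho|J_1|)r^2=Dr^2+|J_1|\frac{R_1^2}{t^2}.$$
Hence $|J_1|\le p^{o(1)}$. For $j\in J_1$, the bound $|\mu_j|\le r$ gives $|\psi^L_u(\mu_j)|\le\sum_{d\le L}(Ctr)^d=p^{o(1)}$. For the other $j$, Lemma 1(b) gives
$$\psi_u^L(\mu_j)\ge4\varepsilon-\sum_{d>L}(C/\sqrt d)^d=4\varepsilon-o(1).$$
Combining these bounds with (A.5), we obtain
$$\sum_{j\in J}P_u(\xi_j)\ge3\varepsilon|J|\qquad\text{for all }u\le t.\tag{A.6}$$

*Step 2: high degrees.* Fix $u\le t$. Put $g_u=h_u-\nu(u)P_u$ and $\varpi=e^{-u^2/2}\ge p^{-\gamma\tau}$. Lemma 4(a) gives $\|P_u\|_{2m}\le\sum_{d\le L}(Ct\sqrt m)^d=p^{o(1)}$. Also $\nu(u)\le C\varpi$. By (A.2) and (A.3), Lemma 5 therefore applies to $g_u$ with $M_g=p^{o(1)}$. Lemma 1(b) gives
$$\|T_\delta g_u\|_2\le\nu(u)\sum_{d>L}(C/\sqrt d+C/t)^d\le e^{-L}\nu(u).$$
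Since $\gamma\tau<1$, the square-root term in Lemma 5 is smaller than $|J|\nu(u)$ by a power of $p$. Applying that lemma to $g_u$ and to $f_u$, we find a constant $A_1$ with
$$\Big\|\sum_{j\in J}g_u(\xi_j)\Big\|_m\le2e^{-L}|J|\nu(u),\qquad\Big\|\sum_{j\in J}f_u(\xi_j)\Big\|_m\le(\log p)^{A_1}|J|\nu(u).$$

Consider the multiples of $\varsigma=(\log p)^{-A_1-2}$ in $[0,t]$. At such a point $u$, each of
$$\Big|\sum_{j\in J}g_u(\xi_j)\Big|\qquad\text{and}\qquad\sup_{u\le\tilde u\le u+\varsigma}|N(\tilde u)-N(u)|$$
exceeds $\varepsilon|J|\nu(u)$ with probability at most $(\log p)^{-m}$, by Markov's inequality and (A.2). Since $m\to\infty$, the union over the grid has probability at most $e^{-m}$. Outside this union, (A.6) and the monotonicity of $\nu$ give
$$\inf_{u\le t}N(u)\ge\varepsilon|J|\nu(t)=p^{1-\gamma\tau-o(1)}.$$

*Step 3: the signals.* Put $u_1=C(r+\sqrt{\log p})>t$, with $C$ large. Outside probability $e^{-r^2}$, all $|\xi_j|\le u_1$, and then $N(u_1)=0$. For $u\le u_1$ we also have $|\Delta_{jk}(u)|\le2u_1$. The signals thus contribute at most $Csu_1^2=p^{\vartheta+o(1)}$ in absolute value to $\mathrm{CV}(u)$.

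As $\vartheta<1-\gamma\tau$, it follows that $\mathrm{CV}(u)>\mathrm{CV}(u_1)$ for every $u\le t$. Therefore $P(\hat u\le t)\le3e^{-r^2/2}$. Let $R_1\uparrow R$ and use $R^2/(2\rho t_\tau^2)=c^2/(4\tau\rho\log p)$. Q.E.D.

**Proof of Lemma 3.** We condition throughout on $W\in\mathcal B$, so the $\xi_j$ are independent. For $u\asymp t$, (3.2) implies $f_u(\xi_j)\le Cf_{u-C/t}(\zeta_j)$. By (A.3), the first two moments of $f_u(\xi_j)$ are at most $p^{o(1)}e^{-u^2/2}$.

Take $u=yt$ and $u_i=u/\sqrt{1-\rho_i}$. By homogeneity and Lemma 1(a),(c), for $j$ in block $i$,
$$Eh_u(\xi_j)=(1-\rho_i)\nu(u_i)\psi_{u_i}\Big(\frac{W_i}{t\sqrt{1-\rho_i}}\Big)=\nu(u)\big\{e^{-y^2\sigma_i^2/2}\Psi(yW_i)+o(1)\big\}.$$
Thus $\mathrm{CV}(u)$ has mean at most $-p^{1-\gamma\tau_0y^2-o(1)}$ and variance at most $p^{1-\gamma\tau_0y^2+o(1)}$. By Chebyshev's inequality, $\mathrm{CV}(u)\le-p^{1-\gamma\tau_0-o(1)}$ with probability tending to one.

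Fix $\tau_1\in(\tau_0,\tau)$. By (A.2),
$$E\sup_{\tilde u\ge t_{\tau_1}}|\mathrm{CV}(\tilde u)|\le p^{1-\gamma\tau_1+o(1)}.$$
Hence $\hat u<t_{\tau_1}$ with probability tending to one. On this event, each $j$ with $|z_j|>t_{\tau_1}+1$ is a false positive with $n\hat\beta_j^2\ge1$. The number of such $j$ is a sum of independent indicators with mean $p^{1-\tau_1+o(1)}$. It exceeds $p^{1-\tau}$ with probability tending to one. Q.E.D.

**Proof of Theorem 1.** Put $S_\tau=\sum_j(1+z_j^2)1\{|z_j|>t_\tau\}$. Under (3.1), let $m$ be the smallest even integer at least $1/(\rho\log p)$. Lemma 5 and (A.3), with $\varpi=p^{-\tau}$, give
$$\|S_\tau\|_m\le p^{1-\tau+o(1)}\qquad(0\le\tau\le1).\tag{A.7}$$

(i) Fix $\tau_1\in(\tau,1-\vartheta)$. If $\hat u>t_{\tau_1}$, then $F\le S_{\tau_1}$. Consequently,
$$P(F\ge p^{1-\tau})\le P(\hat u\le t_{\tau_1})+p^{-m(\tau_1-\tau-o(1))}.$$
The last term is negligible compared with the bound in Lemma 2. Letting $\tau_1\downarrow\tau$ proves the upper bound.

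For the lower bound, take $M=1$, $\rho_1=\rho$ and $y=1$ in Lemma 3. Given $R_3>R$, Lemma 1(d) provides a closed ball $\mathcal B\subset\{\Psi<0\}\cap\{|x|\le R_3\}$ of positive radius. Since $t^2\rho\to0$, the normal density gives $P(W_1\in\mathcal B)\ge\exp\{-R_3^2/(2t^2\rho)\}$ for large $p$. Let $R_3\downarrow R$ and $\tau_0\uparrow\tau$. For constant correlation $\rho$, $\beta=0$ and any $\tau\in(0,1)$, we obtain
$$P\big(F\ge p^{1-\tau},\ n|\hat\beta|^2\ge p^{1-\tau}\big)\ge\exp\Big\{-\frac{(1+o(1))c^2}{4\tau\rho\log p}\Big\}.\tag{A.8}$$

(ii) Take $M=1$ and $\rho_1=\sigma_1^2/t^2$, with $\sigma_1>0$ small enough that $\rho_1\le\rho$ eventually. Then $P(W_1\in\mathcal B)$ is a positive constant, and Lemma 3 applies.

(iii) We build blocks that act at different thresholds, giving independent chances of failure. Let $Z_1,\dots,Z_M$ be independent $N(0,\mathrm I_K)$, and put $\Phi(v,Z)=e^{-v^2/2}\Psi(vZ)$. For fixed $Z$, this tends to $1$ as $v\to0$ and to $0$ as $v\to\infty$. By Lemma 1(d), there is $\varepsilon\in(0,1/2)$ with $p_0=P\{\Phi(1,Z_1)<-3\varepsilon\}>0$.

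Choose $\pi_i\propto\varepsilon^i$, so that $\sum_{l>i}\pi_l\le2\varepsilon\pi_i$. For fixed $\sigma>1$, take $\sigma_i=\sigma^{M-i}$, $\rho_i=\sigma_i^2/t^2$ and $W_i=\sigma_iZ_i$. All $\rho_i\le\rho$ eventually, and the law of $W$ does not depend on $p$. At $y=1/\sigma_i$, the sum in (3.3) is
$$Q_i=\sum_l\pi_l\Phi(\sigma^{i-l},Z_l).$$
Lemma 3, applied to singletons, and Fatou's lemma give $\liminf\Pi_p\ge P(\min_iQ_i<0)$.

As $\sigma\to\infty$, $Q_i\to\pi_i\Phi(1,Z_i)+\sum_{l>i}\pi_l$. This limit is negative when $\Phi(1,Z_i)<-3\varepsilon$. Hence $\liminf\Pi_p\ge1-(1-p_0)^M$ for every $M$. Q.E.D.

**Proof of Theorem 2.** Put $t_*=\sqrt{2\log(p/s)}$.

*Signal coordinates.* Fix $\varepsilon\in(0,1/2)$ and define
$$t_+=\sqrt{1+\varepsilon}\,t_*,\qquad\Xi=\sum_{j\in\mathcal S}|\xi_j|^2,\qquad\Lambda(u)=\frac1K\sum_{j\in\mathcal S}\sum_k\Delta_{jk}(u)^2.$$
The signal part of $\mathrm{CV}(u)$ differs from $\Lambda(u)$ by at most $\varepsilon\Lambda(u)+\Xi/\varepsilon$. For $u\le t_+$, we have $\Lambda(u)\le(1+\varepsilon)st_+^2+C_\varepsilon\Xi$. If $\hat u>t_+$, use $\mathrm{CV}(\hat u)\le\mathrm{CV}(t_+)$ and bound both null parts by (A.2). In either case,
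$$\Lambda(\hat u)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}st_+^2+C_\varepsilon\Xi+C\sum_jf_{t_+}(\xi_j).$$
The last two terms have expectation $O(s)$, by (A.3). Refitting changes $\eta_{\hat u}(\theta_j+a_k'\xi_j)$ by at most $4|\xi_j|$. Letting $\varepsilon\downarrow0$ therefore gives
$$\gamma nE\sum_{j\in\mathcal S}(\hat\beta_j-\beta_j)^2\le(1+o(1))st_*^2.\tag{A.9}$$

*Null coordinates.* Take an integer $i_0>K$, and put $\varepsilon=(1-\vartheta)/i_0$ and $\tau_i=i\varepsilon$. Then $1-\vartheta<\tau_{i_0+1}<(1-\vartheta)/\gamma$. Splitting according to $\hat u$ gives
$$\gamma n\sum_{j\notin\mathcal S}\hat\beta_j^2\le S_{\tau_{i_0+1}}+\sum_{i=0}^{i_0}S_{\tau_i}1\{\hat u\le t_{\tau_{i+1}}\}.$$
The first term has mean at most $p^{\vartheta-\varepsilon+o(1)}=o(s)$, by (A.3). In (A.7) we now have $m\asymp\log p$. By Hölder's inequality and Lemma 2, the $i$th summand has mean at most
$$p^{1-\tau_i-c^2/(4\kappa\tau_{i+1})+o(1)}\le p^{1+\varepsilon-c/\sqrt\kappa+o(1)},$$
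since $\tau+c^2/(4\kappa\tau)\ge c/\sqrt\kappa$. As $\varepsilon$ can be arbitrarily small, this and (A.9) prove both upper bounds.

*Lower bounds.* For $\kappa>\kappa^*$, take $\tau=c/(2\sqrt\kappa)$ in (A.8). This gives $nE|\hat\beta|^2\ge p^{1-c/\sqrt\kappa-o(1)}$.

For $\kappa<\kappa^*$, set $\theta_j=(1-2\varepsilon)t_*$ on $s$ coordinates. Lemma 2 with $\gamma\tau=(1-\varepsilon)(1-\vartheta)$ shows that $P\{\hat u>(1-\varepsilon)t_*\}\to1$. Each signal is therefore estimated as zero with probability tending to one. The scaled risk is at least $(1-o(1))(1-2\varepsilon)^2st_*^2/\gamma$, and we let $\varepsilon\downarrow0$. Q.E.D.

**Proof of Proposition 1.** Let $\bar\beta$ be the least squares estimate. Let $\bar\sigma^2$ and $\check\sigma^2$ be the residual sums of squares, divided by $np$, of least squares and the square-root LASSO. By the optimality conditions, $\sqrt n\check\beta$ soft-thresholds $\sqrt n\bar\beta$ at $T=\check\sigma\sqrt{\lambda_0\log p}$. Hence $\bar\sigma^2\le\check\sigma^2\le\bar\sigma^2+T^2/n$, and so $ET^2\le(\lambda_0+o(1))\log p$. Each signal contributes at most $(1+\|T\|_2)^2$ to the scaled risk.

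The variable $\bar\sigma^2$ is independent of $\bar\beta$ and is an average of $p$ variables, each distributed as $\chi^2_{n-q}/n$. For a null coordinate, both the selection probability and the scaled risk are therefore at most
$$E\exp\Big(-\frac{\lambda_0\bar\sigma^2\log p}{2}\Big)\le\Big(1+\frac{\lambda_0\log p}n\Big)^{-(n-q)/2}=o(1/p),$$
where we used Jensen's inequality. Summing over coordinates proves the result. Q.E.D.
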